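# What Message Passing Sees on Iterated Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated line graph transformation never helps the 1-dimensional Weisfeiler-Leman (WL) test, yet it eventually turns 3-WL into a complete isomorphism test. We study the tests in between that run 1-WL with the numbers of closed walks of length at most $\ell$ as node features. For every $\ell\ge3$, we characterize exactly the connected graphs that such a test separates after sufficiently many transformations, excluding only paths and graphs with fewer than six nodes. The characterization is in terms of the root graphs and their universal covers. It shows that walks of length at most $2r+1$ eventually identify every such graph of radius $r$, and that this length is optimal. In particular, length five suffices for strongly regular graphs. If a virtual node is added first, triangle counts suffice for arbitrary graphs with at least five nodes.

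## 1 Introduction

Message Passing Neural Networks (MPNNs) are limited by the 1-WL test (Xu et al., 2019; Morris et al., 2019). Two common remedies leave the architecture untouched. One supplies each node with structural features, such as its number of triangles. The other rewrites the input graph.

Yang and Huang (2024) analyzed the line graph transformation $G\mapsto L(G)$ as a remedy of the second kind. They showed that at most two applications destroy the strong regularity of a connected graph, with three exceptions. They also noted that regularity survives every application, so plain message passing remains incomplete. Yang (2027) then proved that 3-WL separates any two non-isomorphic graphs after some number of transformations, and that no smaller WL dimension does.

However, 3-WL stores a state for every pair of nodes, whereas an MPNN with structural features stores one state per node. This leads to two questions:

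1. *Can line graph transformation make node-level message passing complete, given only simple counts as features?*
2. *For a fixed choice of counts, exactly which graphs does it eventually separate?*

We answer both for the test $\mathrm{WL}_\ell$, which is 1-WL initialized with the numbers of closed walks of length at most $\ell$ at each node. The test receives only the transformed graph. It has no access to the root graph or to the intermediate graphs.

The contributions are as follows:

1. We characterize the limiting power of $\mathrm{WL}_\ell$ on iterated line graphs for every $\ell\ge3$, through a relation on root graphs that we call *lasso equivalence*.
2. We prove two analogues of Whitney's theorem, one for lasso equivalence and one for equitable partitions.
3. We derive completeness results for graphs of bounded radius, strongly regular graphs, and graphs with a virtual node.

Appendix A contains the proofs.

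## 2 Related works

**WL tests on line graphs.** Yang (2026) showed that one transformation strictly weakens 1-WL and strictly strengthens 3-WL on connected graphs other than $K_3$ and $K_{1,3}$. Kunisky and Sawczuk (2026) found the exact WL dimension on root graphs that guarantees a given WL equivalence of their line graphs. The closest work is the completeness theorem of Yang (2027). We share its idea that one node of a deep iterate can encode a large configuration of the root graph. That proof works with colors of node pairs, which are not available to us. Since 3-WL is at least as strong as every $\mathrm{WL}_\ell$, Corollary 6 strengthens that theorem for connected non-path graphs with at least six nodes.

**Message passing with counts.** Closed-walk counts are the features of ID-GNN-Fast (You et al., 2021). In the framework of Barceló et al. (2021), $\mathrm{WL}_\ell$ is the test that captures MPNNs equipped with rooted homomorphism counts of $C_3,\dots,C_\ell$. On untransformed graphs it is weak. For example, no $\mathrm{WL}_\ell$ separates two cospectral vertex-transitive graphs.

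**Coverings.** Connected graphs of equal order are 1-WL indistinguishable exactly when they have a common cover (Angluin, 1980; Leighton, 1982; see also Bamberger, 2022). Lasso equivalence refines this criterion. It is related in spirit to the coverings of Diestel et al. (2022), which preserve short cycles.

## 3 Line graphs, coverings and lassos

**Notations.** Graphs are simple and undirected. They are finite, except for covers and trees, which are locally finite. We write $d(u)$ for degree, and $\delta,\Delta$ for minimum and maximum degree. The nodes of $L(G)$ are the edges of $G$, adjacent when they share an endpoint, and $L^{(t)}(G)$ is the $t$-th iterate. If $A,D,B$ are the adjacency, degree and node-edge incidence matrices of $G$, then
$$BB^\top=A+D=:Q,\qquad B^\top B=A_{L(G)}+2I. \tag{1}$$

A graph is *admissible* if it is connected, has at least six nodes, and is not a path. Every iterate of an admissible graph is connected and has at least five nodes.

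**The test.** Let $W_k(u)=(A^k)_{uu}$. The test $\mathrm{WL}_\ell$ runs color refinement on the disjoint union of two graphs, starting from the labels $(W_1(u),\dots,W_\ell(u))$. It *distinguishes* the graphs if some stable color occurs a different number of times in each. Thus $\mathrm{WL}_3$ is 1-WL with triangle counts. The stable partition is *equitable*: nodes in one class have equally many neighbors in each class.

**Lassos.** A homomorphism is an *immersion* if it is injective on each neighborhood, and a *covering* if it maps each neighborhood bijectively onto a neighborhood. A walk $w=(w_0,\dots,w_n)$ is *reduced* if $w_i\ne w_{i+2}$ for all $i$. For $c\ge3$ and $j\ge0$, a reduced walk of length $n=c+2j$ is a *$(c,j)$-lasso* if
$$w_i=w_{n-i}\qquad(0\le i\le j).$$
Such a walk follows a tail of length $j$, makes a closed tour of length $c$, and returns along the tail.

**Definition 1.** Let $G,H,T$ be connected. Coverings $p:T\to G$ and $p':T\to H$ are *$\ell$-matched* if, for every reduced walk $\pi$ in $T$ and all $c,j$ with $c+j\le\ell$, the walk $p\pi$ is a $(c,j)$-lasso exactly when $p'\pi$ is. If such coverings exist, we call $G$ and $H$ *$\ell$-lasso equivalent* and write $G\equiv_\ell H$.

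By passing to the universal cover, we may always take $T$ to be a tree. The lassos in the definition have length at most $2\ell-3$.

**Lemma 2.** *Let $p,p'$ be $\ell$-matched coverings from a tree $T$, and let $x,y\in V(T)$.*

*(a) If $\operatorname{dist}(x,y)\le\ell$, then $px=py$ if and only if $p'x=p'y$.*

*(b) If $\operatorname{dist}(x,y)\le\ell-1$, then $px,py$ are adjacent if and only if $p'x,p'y$ are.*

*(c) If $2r+1\le\ell$, the induced balls of radius $r$ around $px$ and $p'x$ are isomorphic as rooted graphs.*

## 4 Theoretical Framework

The results are organized in three steps:

1. We characterize the limiting power of $\mathrm{WL}_\ell$. (Theorems 3, 4 and 5)
2. We apply the characterization to graphs of bounded radius and to strongly regular graphs. (Corollaries 6, 7 and 8)
3. We treat graphs that need not be connected. (Corollary 9)

### 4.1 Equivalence

**Theorem 3.** *Let $\ell\ge3$ and let $G,H$ be admissible. The following are equivalent.*

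1. *$\mathrm{WL}_\ell$ fails to distinguish $L^{(t)}(G)$ and $L^{(t)}(H)$ for every $t\ge0$.*
2. *It fails to distinguish them for infinitely many $t$.*
3. *$|V(G)|=|V(H)|$ and $G\equiv_\ell H$.*

A pair is therefore separated either at no depth or at every sufficiently large depth. Lassos enter because the transformation turns a $(c,j)$-lasso with $j\ge1$ into a $(c+1,j-1)$-lasso, which conserves $c+j$. This underlies the following analogue of Whitney's (1932) isomorphism theorem.

**Theorem 4.** *Let $\ell\ge3$ and let $G,H$ be connected graphs with at least five nodes. Then $G\equiv_\ell H$ if and only if $L(G)\equiv_\ell L(H)$.*

The hard implication of Theorem 3 is from (2) to (3). The first obstacle is that message passing on a line graph adds together the messages arriving at the two ends of an edge. This can lose information (Yang, 2026). We show that the loss stops once degrees are large.

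**Theorem 5.** *Let $Y$ satisfy $\delta\ge5$ and $(\delta-1)(\delta-2)>2(\Delta-1)$, and let $B$ be the incidence matrix of $Z=L(Y)$. Let $\mathcal U$ be the space of functions constant on the classes of an equitable partition of $L(Z)$. Then $B\mathcal U$ is the space of functions constant on the classes of an equitable partition of $Z$, and $B^\top B\,\mathcal U\subseteq\mathcal U$.*

The rest of the proof has three stages. First, Theorem 5 yields one consistent coloring of all deep iterates. Second, we show that if these colors recognize closed walks of length at most $k$, then any immersed tree can be copied from one graph to the other together with its lassos that satisfy $c+j\le k$. Third, such copies control all lower-order terms in the count $W_{k+1}$, so the colors also recognize closed walks of length $k+1$. Induction reaches $k=\ell$, and Theorem 4 carries the conclusion back to the root graphs.

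### 4.2 Implication on challenging graphs

#### 4.2.1 Graphs of bounded radius

**Corollary 6.** *Let $G\ncong H$ be admissible, and let $G$ have radius at most $r$. Then $\mathrm{WL}_{2r+1}$ distinguishes $L^{(t)}(G)$ and $L^{(t)}(H)$ for all sufficiently large $t$. For every $r\ge2$, there is such a pair that $\mathrm{WL}_{2r}$ distinguishes at no depth.*

On graphs of any radius, closed-walk counts eventually match complete knowledge of each node's neighborhood.

**Corollary 7.** *Let $G,H$ be admissible and $r\ge1$. Color refinement initialized with the rooted isomorphism types of induced radius-$r$ balls distinguishes $L^{(t)}(G)$ and $L^{(t)}(H)$ for some $t$ if and only if $\mathrm{WL}_{2r+1}$ distinguishes them for all sufficiently large $t$.*

#### 4.2.2 Strongly regular graphs

Before transformation, even 3-WL cannot separate strongly regular graphs with the same parameters. After transformation, a walk length independent of the parameters is enough.

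**Corollary 8.** *Any two non-isomorphic connected strongly regular graphs with at least six nodes are distinguished by $\mathrm{WL}_5$ at all sufficiently large depths. Some such pair is distinguished by $\mathrm{WL}_3$ at no depth.*

### 4.3 Extension to arbitrary graphs

Let $G^+$ be $G$ together with one *virtual node* adjacent to all other nodes.

**Corollary 9.** *For every $n\ge5$ there is $t_n$ with the following property. For all $t\ge t_n$ and all $n$-node graphs $G,H$, connected or not, 1-WL with triangle counts distinguishes $L^{(t)}(G^+)$ and $L^{(t)}(H^+)$ if and only if $G\ncong H$.*

## 5 Conclusions

Line graph transformation does not need a higher-order test to reach completeness. Message passing with closed-walk counts is enough, and lasso equivalence describes exactly what each walk length achieves.

These results concern expressivity rather than efficiency. The proof uses compactness and gives no explicit bound on the depth. The depth cannot be constant over all graphs, since it is not constant even for 3-WL (Yang, 2027). We also leave open whether length four suffices in Corollary 8.

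## References

- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- J. Bamberger. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
- G. Chartrand, C. E. Wall. On the Hamiltonian index of a graph. *Studia Sci. Math. Hungar.* 8, 1973.
- R. Diestel, R. W. Jacobs, P. Knappe, J. Kurkofka. Canonical graph decompositions via coverings. Preprint, 2022.
- S. G. Hartke, A. W. Higgins. Minimum degree growth of the iterated line graph. *Ars Combin.* 69, 2003.
- D. Kunisky, H. Sawczuk. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.
- F. T. Leighton. Finite common coverings of graphs. *J. Combin. Theory Ser. B* 33, 1982.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
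- S. E. Payne, J. A. Thas. *Finite Generalized Quadrangles*. Pitman, 1984.
- J.-P. Serre. *Trees*. Springer, 1980.
- A. C. M. van Rooij, H. S. Wilf. The interchange graph of a finite graph. *Acta Math. Acad. Sci. Hungar.* 16, 1965.
- H. Whitney. Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54, 1932.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- F. Yang. On the expressive power of implicit line-graph higher-order Weisfeiler-Leman. arXiv:2609.16412, 2026.
- F. Yang. 3-WL in depth: Universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2027.
- F. Yang, X. Huang. Theoretical insights into line graph transformation on graph learning. arXiv:2410.16138, 2024.
- J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. *AAAI*, 2021.

## Appendix A. Proofs

**Proof of Lemma 2.** For $x\neq y$, we have $px=py$ exactly when the path from $x$ to $y$ projects to a lasso with $j=0$. This gives (a). The nodes $px,py$ are adjacent exactly when some neighbor $x'$ of $x$ has $px'=py$, which gives (b). For (c), let $z$ range over the radius-$r$ ball around $x$. By (a) and (b), $pz\mapsto p'z$ is the required isomorphism. ∎

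### A.1 Walks and trees in a line graph

For a reduced walk $w=(w_0,\dots,w_n)$ in a graph $X$ with $n\ge1$, let
$$\partial w=(w_0w_1,\dots,w_{n-1}w_n).$$
This is a reduced walk in $L(X)$. Put $[w]=\partial^nw$, which is a single node of $L^{(n)}(X)$. For $n=0$, put $[w]=w_0$.

The node $[w]$ is unchanged by reversing $w$, and **it determines $w$ up to reversal**. This is clear for $n\le1$. For $n\ge2$ it follows by induction, because intersecting consecutive entries of $\partial w$ recovers $w$.

A *cherry* is a reduced walk $(v,u,v')$ of length two, and $u$ is its *center*. Up to reversal, the cherries of $X$ are the nodes of $L^{(2)}(X)$. A cherry is *triangular* if $vv'$ is an edge, called its *third side*. A cherry of $L(X)$ is a *star* if its three entries share a node of $X$. No cherry along $\partial w$ is a star.

**Forks.** A reduced walk in $L(X)$ is *kinked* if exactly one of its consecutive triples is a star. After reversing it if necessary, write it as
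$$(x_j,\dots,x_0,z,y_0,\dots,y_i),\qquad j\le i,$$
where $(x_0,z,y_0)$ is the star. Its *shortcut* is obtained by deleting $z$. Since the star is unique, $x_1\ne y_0$ and $y_1\ne x_0$ whenever these entries exist.

The *fork* of this walk is the following tree with an immersion into $L(X)$. Take a path mapped onto the kinked walk. At the position of $y_0$, attach a new branch mapped onto $x_0,\dots,x_j$. The fork contains three distinguished paths. They are mapped to the kinked walk, to its shortcut, and to the $(3,j)$-lasso
$$(x_j,\dots,x_0,z,y_0,x_0,\dots,x_j).$$
If the kinked walk has length at most $2k-3$, then $2j+2\le2k-3$, so
$$3+j\le k. \tag{2}$$

**Derived trees.** Let $\tau$ be a rooted tree with at least two edges, and fix an edge $e_*$ at the root. For a non-root node $y$, let $e_y$ be the edge to its parent. For the root, put $e_y=e_*$. The *derived tree* $\sigma$ has node set $E(\tau)$ and root $e_*$. For each $y$, the edges at $y$ other than $e_y$ are children of $e_y$. Thus $\sigma$ is a spanning tree of $L(\tau)$.

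An immersion $f:\tau\to X$ induces an immersion $Lf:\sigma\to L(X)$. It sends a cherry to a star exactly when that cherry is a star of $L(\tau)$. A path is *descending* if every step moves away from the root.

**Lemma 10.**

*(a) Let $\pi$ be a path of length $n\ge1$ in $\tau$. If $\pi$ is descending, then $\partial\pi$ is a descending path of $\sigma$. If $\partial\pi$ is not a path of $\sigma$, there is a path $\hat\pi$ of length $n$ in $\sigma$ such that $Lf(\hat\pi)$ is kinked with shortcut $\partial(f\pi)$ for every immersion $f$.*

*(b) Let $g:\sigma\to L(X')$ be an immersion that sends a cherry to a star exactly when it is a star of $L(\tau)$. Then $g=Lf'$ for an immersion $f':\tau\to X'$.*

*Proof.* (a) The claim on descending paths follows from the definition. Consecutive edges of $\pi$ can be non-adjacent in $\sigma$ only at the node $y$ of $\pi$ closest to the root, and only if neither is $e_y$. Insert $e_y$ between them. The cherry centered at $e_y$ is then the only star.

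(b) Let $y$ have degree at least two. Every edge $e\ne e_y$ at $y$ has an image meeting $g(e_y)$ in exactly one node. By the star condition, this node does not depend on $e$. Call it $f'(y)$.

Suppose both ends of $e=yy'$ have degree at least two. Choose a $\sigma$-neighbor of $e$ at each end. The resulting cherry is not a star, so $f'(y)\ne f'(y')$. Finally, send each node of degree one to the unused endpoint of the image of its edge. Then $Lf'=g$. Edges at a common node have distinct images because $g$ is an immersion, so $f'$ is an immersion. ∎

### A.2 Proof of Theorem 4

**From roots to line graphs.** Let $p,p'$ be $\ell$-matched coverings from a tree $T$. They induce coverings $Lp,Lp'$ from $L(T)$. Let $(e_0,\dots,e_n)$ be a reduced walk in $L(T)$ whose image under $Lp$ is a $(c,j)$-lasso, where $c+j\le\ell$.

Choose a deck transformation $\gamma$ of $p$ with $\gamma e_j=e_{j+c}$. By uniqueness of lifts, $\gamma e_i=e_{n-i}$ for all $i\le j$. It suffices to prove $p'u=p'\gamma u$ for every endpoint $u$ of these edges $e_i$.

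We may assume $\gamma\ne1$. Then $\gamma$ fixes no node and inverts no edge. It therefore translates a two-way infinite path, its axis, by some distance $c'>0$, and every nonempty $\gamma$-invariant subtree contains the axis (Serre, 1980, §I.6.4).

The translates of $e_0,\dots,e_{j+c-1}$ under powers of $\gamma$ form such a subtree. It contains $u$ and has at most $\ell$ edge orbits. The axis accounts for $c'$ orbits. If $u$ is at distance $j'$ from the axis, the path to the axis accounts for $j'$ further orbits. Hence $c'+j'\le\ell$.

The path from $u$ to $\gamma u$ projects under $p$ to a $(c',j')$-lasso. It does so under $p'$ as well, so $p'u=p'\gamma u$. By symmetry, $Lp$ and $Lp'$ are $\ell$-matched.

**From line graphs to roots.** Let $q:T\to L(G)$ and $q':T\to L(H)$ be $\ell$-matched, with $T$ a tree.

*Step 1: $q$ and $q'$ send the same cherries to stars.* Following van Rooij and Wilf (1965), call a triangle *odd* if some node outside it is adjacent to exactly one or three of its nodes. Three edges forming a triangle of the root graph give a triangle that is not odd. Three edges sharing a node give an odd triangle, since some edge leaves the four nodes that they span. So the stars are exactly the triangular cherries whose triangle is odd.

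Let $(x_1,x_2,x_3)$ be a cherry of $T$. By Lemma 2, its two images are both triangular or both not. Suppose they are triangular. Choose a neighbor $x_0$ of $x_1$ with $qx_0=qx_3$, and a neighbor $x_4$ of $x_3$ with $qx_4=qx_1$. By Lemma 2(a), these equalities also hold for $q'$.

A witness of oddness under either covering lifts to a neighbor $z$ of some $x_i$ with $1\le i\le3$. The node $z$ is within distance two of $x_{i-1},x_i,x_{i+1}$, which project onto the triangle. By Lemma 2, $z$ projects to a witness under the other covering too.

*Step 2: a common cover of the roots.* Let $p:\tau\to G$ be the universal covering, and let $\sigma$ be a derived tree of $\tau$. Lift $Lp$ to an immersion $\iota:\sigma\to T$ with $q\iota=Lp$. By Step 1 and Lemma 10(b), $q'\iota=Lp'$ for an immersion $p':\tau\to H$.

The coverings $q,q'$ preserve degrees, so for every edge $uv$ of $\tau$,
$$d(pu)+d(pv)=d(p'u)+d(p'v).$$
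Also $d(p'u)\ge d(u)=d(pu)$ for every $u$. Equality follows, so $p'$ is a covering.

*Step 3: simultaneous lifts.* Let $\pi$ be a path in $\tau$ of length $n$, where $1\le n\le2\ell-3$. Put $w=p\pi$ and $w'=p'\pi$. We claim that some path $\omega$ in $T$ satisfies
$$q\omega=\partial w,\qquad q'\omega=\partial w'.$$
If $\partial\pi$ lies in $\sigma$, take $\omega=\iota\partial\pi$. Otherwise, lift the fork of $Lp(\hat\pi)$ to $T$ so that its kinked path is $\iota\hat\pi$. By (2), its lasso path also projects to a $(3,j)$-lasso under $q'$. So its shortcut path projects to the shortcut under both coverings, and serves as $\omega$.

*Step 4: $p$ and $p'$ are $\ell$-matched.* We use induction on $n=c+2j$, where $c+j\le\ell$.

If $j=0$, then $\omega$ has length at most $\ell-1$. By Lemma 2,
$$|\{w_0,w_1\}\cap\{w_{n-1},w_n\}|=|\{w'_0,w'_1\}\cap\{w'_{n-1},w'_n\}|.$$
Each side is a sum of four equality indicators. Three of them concern shorter subwalks and agree by induction. Hence $w_0=w_n$ if and only if $w'_0=w'_n$.

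Now let $j\ge1$, and suppose $w$ is a $(c,j)$-lasso. Then $\partial w$ is a $(c+1,j-1)$-lasso, so $\partial w'$ is one too. Thus the first and last edges of $w'$ coincide. By induction, $(w'_1,\dots,w'_{n-1})$ is a $(c,j-1)$-lasso. Hence $w'_0=w'_n$, and $w'$ is a $(c,j)$-lasso. The converse is symmetric. ∎

### A.3 Proof of Theorem 5

Products of functions are pointwise. Put $\mathcal V=B\mathcal U$. By equitability and (1), $B^\top B$ preserves $\mathcal U$. Hence $B^\top\mathcal V\subseteq\mathcal U$, and $B^\top B$ commutes with the orthogonal projection $\Pi$ onto $\mathcal U$, which averages over classes.

The graph $Z$ has least eigenvalue at least $-2$ and minimum degree at least $2\delta-2$. So $BB^\top\succeq(2\delta-4)I$, and $B^\top$ is injective.

We first construct edge weights in $\mathcal U$ that make $Z$ regular. Each node $y$ of $Y$ gives a clique of size $d(y)$ in $Z$. Every edge of $Z$ lies in one such clique, and every node lies in two. Let $h_0$ give weight $1/(2(d(y)-1))$ to the edges of the clique of $y$. Then $Bh_0=\mathbf 1$. For $h=\Pi h_0$ we get
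$$B^\top Bh=\Pi B^\top\mathbf 1=B^\top\mathbf 1,$$
so $Bh=\mathbf 1$. In particular, $\mathbf 1\in\mathcal V$.

Let $A_h$ be the adjacency matrix of $Z$ weighted by $h$, and let
$$Q_h=B\operatorname{diag}(h)B^\top=I+A_h.$$
This symmetric matrix preserves $\mathcal V$. Since $h\ge1/(2(\Delta-1))$,
$$Q_h\succeq\frac{\delta-2}{\Delta-1}I. \tag{3}$$

For $g\in\mathcal V$, the function $(B^\top g)^2$ lies in $\mathcal U$. Therefore
$$g^\top Q_hg=\langle h,(B^\top g)^2\rangle=\langle h_0,(B^\top g)^2\rangle=g^\top(I+A_{h_0})g.$$
Each clique has least eigenvalue $-1$, so summing over cliques gives $A_{h_0}\succeq-I/(\delta-1)$. Hence all eigenvalues of $A_h$ **on $\mathcal V$** are at least $-1/(\delta-1)$.

Let $g,g'\in\mathcal V$ be eigenvectors of $A_h$ with eigenvalues $\lambda,\lambda'$. The function $B(h\cdot B^\top g\cdot B^\top g')$ lies in $\mathcal V$. Its value at $u$ is
$$\sum_{v\sim u}h_{uv}(g_u+g_v)(g'_u+g'_v)=\big((Q_h+(\lambda+\lambda')I)(gg')\big)_u.$$
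By (3) and the hypothesis, $Q_h+(\lambda+\lambda')I$ is positive definite. It preserves $\mathcal V$, so its inverse does too. Thus $gg'\in\mathcal V$.

The eigenvectors span $\mathcal V$, so $\mathcal V$ is closed under products. As it contains $\mathbf 1$, it is the space of functions constant on the classes of a partition. Both $BB^\top$ and multiplication by the degree function $B\mathbf 1$ preserve $\mathcal V$. Their difference $A_Z$ therefore preserves it, so the partition is equitable. ∎

### A.4 One coloring for all deep iterates

In Sections A.4 to A.6 we assume condition (2) of Theorem 3, and that neither $G$ nor $H$ is a cycle. Put $X_s=L^{(s)}(G\sqcup H)$, with node set $V_s$ and matrices $A_s,B_s,Q_s$.

A connected graph other than a path, a cycle or $K_{1,3}$ has an iterate of minimum degree at least three (Chartrand and Wall, 1973; see also Hartke and Higgins, 2003). Each further transformation at least doubles $\delta-2$ and at most doubles $\Delta-2$. So there is $s_0$ such that $X_{s-1}$ satisfies the hypothesis of Theorem 5 for every $s\ge s_0$. **All levels $s$ below are at least $s_0$.** In particular, every edge of $X_s$ lies in a $K_5$, and $Q_s$ is invertible.

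Let $t>s_0$ be a depth at which $\mathrm{WL}_\ell$ fails. Let $\mathcal U^t_t$ be the space of functions of its stable colors on $V_t$, and define $\mathcal U^t_s=B_s\mathcal U^t_{s+1}$ for $s<t$. By Theorem 5, each $\mathcal U^t_s$ corresponds to an equitable partition. Every function in $\mathcal U^t_t$ has equal sums over the two components, and applying $B_s$ preserves this property.

There are infinitely many such $t$, while each $V_s$ has finitely many partitions. By a diagonal argument, there is a subsequence of depths $t$ along which each $\mathcal U^t_s$ is eventually constant. Call its limit $\mathcal U_s$. Let $\chi$ be the corresponding coloring, with different colors on different levels. It is equitable on each $X_s$ and has the following properties.

- **(E1)** The color of an edge of $X_s$, viewed as a node of $V_{s+1}$, determines the multiset of colors of its endpoints.
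- **(E2)** The color of a node determines the multiset of colors of its incident edges.
- **(E3)** Every color class meets both components.

Here (E1) and (E2) restate $B_s^\top\mathcal U_s\subseteq\mathcal U_{s+1}$ and $B_s\mathcal U_{s+1}\subseteq\mathcal U_s$. For a reduced walk $w$, put $\chi(w)=\chi([w])$. Note that $\chi(\partial w)=\chi(w)$.

The test saw closed-walk counts only at depth $t$. The next lemma brings them down to every level.

**Lemma 11.** *Let $3\le k\le\ell$. Suppose that, for every $s$, the function $e=uv\mapsto W_k(e)-2(A_s^{k-1})_{uv}$ lies in $\mathcal U_{s+1}$. Then $W_k\in\mathcal U_s$ for every $s$.*

*Proof.* Write $W_k^{(s)}$ for the count on $V_s$. Applying $B_s$ gives $B_sW_k^{(s+1)}-2W_k^{(s)}\in\mathcal U_s$. By iteration, for every $t>s$,
$$B_s\cdots B_{t-1}W_k^{(t)}-2^{t-s}W_k^{(s)}\in\mathcal U_s.$$
Choose $t$ in the subsequence with $\mathcal U^t_s=\mathcal U_s$. The first term then lies in $\mathcal U_s$, so the second does too. ∎

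Let $\operatorname{cod}(uv)$ be the number of common neighbors of $u$ and $v$. For $e=uv$,
$$W_3(e)=(d(u)-1)(d(u)-2)+(d(v)-1)(d(v)-2)+2\operatorname{cod}(e).$$
So Lemma 11 applies with $k=3$, and the color of an edge determines its value of $\operatorname{cod}$.

**Lemma 12.**

*(a) The color of a cherry of $X_s$ determines the color of its center.*

*(b) It determines whether the cherry is triangular and, if so, the color of its third side.*

*(c) The color of a cherry of $X_{s+1}$ determines whether it is a star.*

*(d) The color of a node of $X_s$ determines the set of colors of cherries centered at it.*

*Proof.* Write a cherry $(v,u,v')$ as $a=\{e,e'\}$, where $e=uv$ and $e'=uv'$. The common neighbors of $e,e'$ in $X_{s+1}$ are the other edges at $u$ and the third side, if it exists. Let $M(a)$ be the multiset of their colors. Counting them gives
$$\operatorname{cod}(a)=d(u)-2+\mathbb 1[a\text{ is triangular}]. \tag{4}$$

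Each edge $b=\{a,a'\}$ of $X_{s+2}$ at $a$ is a cherry of $X_{s+1}$ centered at $e$ or $e'$. It is triangular exactly when $a'=\{e,f\}$ or $a'=\{e',f\}$ for a common neighbor $f$ of $e,e'$. Collect the colors of the endpoints of $a'$ over all triangular $b$. The result consists of $\operatorname{cod}(a)$ copies of each of $\chi(e),\chi(e')$, and two copies of $M(a)$. By (E1) and (E2), we obtain the following.

> (∗) Let $\chi(a)=\chi(a^*)$. If color determines triangularity among the edges $b$ at $a$ or $a^*$, then $M(a)=M(a^*)$.

(a) Suppose $\chi(a)=\chi(a^*)$, but their centers $u,u^*$ have colors $\alpha\ne\beta$. By (E1), both ends of $a$ have color $\beta$ and both ends of $a^*$ have color $\alpha$. The four edges involved therefore have the same degree in $X_{s+1}$. Equation (4), applied one level up, verifies the hypothesis of (∗). So $M(a)=M(a^*)$.

At most one edge counted in $M(a)$ lacks an endpoint of color $\alpha$. Hence $u^*$ has at most one neighbor whose color is not $\alpha$. By equitability, the same holds for $v$. Symmetrically, $u$ has at most one neighbor whose color is not $\beta$. So $u$ and $v$ have at most two common neighbors. This is impossible, since $uv$ lies in a $K_5$.

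(b) By (a) and (4), color determines triangularity at every level. By (∗), $\chi(a)$ determines $M(a)$. Remove from $M(a)$ the colors of the other edges at $u$, which are known from (a), (E1) and (E2). What remains is the color of the third side.

(c) Let $a$ be triangular. Count the triangular $b=\{a,a'\}$ for which both $a'$ and the third side of $b$ are triangular cherries of $X_s$. By (b), (E1) and (E2), this number is determined by $\chi(a)$.

The common neighbor $f=vv'$ contributes two. A common neighbor $f=uw$ contributes two if $w$ is adjacent to both $v$ and $v'$, and zero otherwise. So, at every level, the color of a triangular cherry determines whether its triangle lies in a $K_4$. Since $X_s$ has minimum degree at least four, a triangular cherry of $X_{s+1}$ is a star exactly when its triangle lies in a $K_4$.

(d) Fix a cherry color $\kappa$. Let $C(u)\in\{0,1\}$ indicate whether a cherry of color $\kappa$ is centered at $u$. Two cherries have the same center exactly when they are joined by a sequence of steps $a\to a'$ in which $\{a,a'\}$ is a star. By (c), (E1) and (E2), any such sequence can be copied, with the same colors, starting from any cherry of color $\chi(a)$. So $\chi(a)$ determines the value of $C$ at the center $u_a$ of $a$.

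For an edge $e=uv$,
$$C(u)+C(v)=\sum_{a\ni e}\frac{C(u_a)}{d(u_a)-1}.$$
Hence $B_s^\top C\in\mathcal U_{s+1}$, and so $Q_sC\in\mathcal U_s$. As $Q_s$ is invertible and preserves $\mathcal U_s$, we get $C\in\mathcal U_s$. ∎

### A.5 Copying trees

For $k\ge3$, consider the following statement.

> **$(C_k)$** At every level, if two reduced walks have the same length $n\le k$ and the same color, then both are closed or neither is.

Statement $(C_3)$ follows from Lemma 12(b), because a reduced walk $w$ of length three is closed exactly when $\partial w$ is triangular.

**Lemma 13.** *Assume $(C_k)$. Let $w,w'$ be reduced walks of length $n$ in $X_s$ whose corresponding subwalks have equal colors. If $w$ is a $(c,j)$-lasso with $c+j\le k$, then so is $w'$.*

*Proof.* We use induction on $j$. The case $j=0$ is $(C_k)$. For $j\ge1$, induction gives $w'_i=w'_{n-i}$ for $1\le i\le j$.

The walk $\partial^jw$ is closed and has length $c+j$, so $\partial^jw'$ is closed by $(C_k)$. Thus $(w'_0,\dots,w'_j)$ equals $(w'_{n-j},\dots,w'_n)$ or its reverse. In the reversed case, $w'_0=w'_n$ directly. In the other case, $w'_0=w'_{n-j}=w'_j=w'_n$. ∎

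Let $f:\tau\to X_s$ be an immersion of a rooted tree. An *$m$-copy* of $f$ is an immersion $f':\tau\to X_s$ such that $\chi(f'\pi)=\chi(f\pi)$ for every path $\pi$ that is descending or has length at most $m$. This includes paths of length zero.

**Lemma 14.** *Assume $(C_k)$, and let $2\le m\le2k-3$. The following hold at every level $s$.*

- *$(S_m)$ Kinked walks of length $m$ in $X_{s+1}$ with equal colors have shortcuts with equal colors.*
- *$(T_m)$ Let $f:\tau\to X_s$ be an immersion of a finite rooted tree, and let $P$ be a path starting at the root. For every node $x$ with $\chi(x)=\chi(fP)$, there is an $m$-copy $f'$ of $f$ with $[f'P]=x$.*

*Proof.* We prove the statements in the order $S_2,T_2,S_3,T_3,\dots$, each for all levels at once. Statement $(S_2)$ is Lemma 12(b).

**$(T_{m-1})$ implies $(S_m)$ for $m\ge3$.** Let $w,w^*$ be kinked walks of length $m$ with equal colors. Let $f$ be the immersion of the fork of $w$, and let $P$ be its kinked path. Root the fork at the first node of $P$, which is mapped to $x_j$. Both $P$ and the lasso path are then descending.

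Take an $(m-1)$-copy $f'$ with $[f'P]=[w^*]$. Then $f'P$ is $w^*$ or its reverse. By Lemma 12(c), its star is at the same position as the star of $fP$. By (2) and Lemma 13, $f'$ sends the lasso path to a $(3,j)$-lasso. Hence $f'$ sends the shortcut path to the shortcut of $f'P$. The shortcut path has length $m-1$, so its color is preserved.

**$(S_2),\dots,(S_m)$ imply $(T_m)$.** We first prove a claim.

> Let $\tau$ have at least two edges, and let $\sigma$ be a derived tree. Then every $m$-copy $g$ of $Lf:\sigma\to X_{s+1}$ equals $Lf'$ for an $m$-copy $f'$ of $f$.

By Lemmas 12(c) and 10(b), $g=Lf'$ for an immersion $f'$. Let $\pi$ be a path of positive length that is descending or has length at most $m$. If $\partial\pi$ lies in $\sigma$, its color is preserved by $g$. Otherwise $\pi$ has some length $n\le m$, the color of $\hat\pi$ is preserved by $g$, and $(S_n)$ gives $\chi(f'\pi)=\chi(f\pi)$. Colors of nodes of degree at least two are now preserved by Lemma 12(a), and colors of the remaining nodes by (E1). This proves the claim.

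We prove $(T_m)$ by induction on the number $n$ of edges of $\tau$. For $n\le1$, it follows from (E1) and (E2). Let $n\ge2$.

*Case 1: $P$ has an edge.* Form $\sigma$ with $e_*$ the first edge of $P$. It has $n-1$ edges, and $\partial P$ starts at its root. Induction gives an $m$-copy $g$ of $Lf$ with $[g\,\partial P]=x$. The claim gives $f'$.

*Case 2: $P$ is the root alone.* If the root has degree one, attach a new leaf to it and extend $f$ to an immersion. Choose distinct edges $e_*,e'$ at the root. By Lemma 12(d), there is a cherry $a$ centered at $x$ with the color of $\{fe_*,fe'\}$.

The derived tree has at most $n$ edges, and $(e_*,e')$ is a path of length one starting at its root. By Case 1 or by induction, there is an $m$-copy $g$ of $Lf$ with $\{ge_*,ge'\}=a$. The immersion $f'$ given by the claim sends the root to the center $x$ of $a$. Restrict it to the original tree. ∎

**Lemma 15.** *Assume $(C_k)$. Let $w,w'$ be reduced walks in $X_s$ with equal length and color. Then there are $k$-matched coverings $p,p'$ from a tree onto components of $X_s$, and a path $P$ in that tree, such that $pP=w$ and $p'P$ is $w'$ or its reverse.*

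*Proof.* Let $p$ be the universal covering of the component containing $w$. Let $P$ be a lift of $w$, and root the tree at the first node of $P$. Apply $(T_{2k-3})$ with $x=[w']$ to larger and larger balls around the root. By König's lemma, $p$ has a $(2k-3)$-copy $p'$ with $[p'P]=[w']$.

The immersion $p'$ preserves node colors, hence degrees, so it is a covering. Lemma 13, applied in both directions, shows that $p,p'$ are $k$-matched. ∎

### A.6 Recognizing longer closed walks

**Lemma 16.** *If $3\le k<\ell$, then $(C_k)$ implies $(C_{k+1})$.*

*Proof.* Put $K=k+1$. For a reduced walk $w$ of length $r\le K$ in $X_s$, define
$$N(w)=(A_s^{K-r})_{w_rw_0}.$$
For $r=0$ this is $W_K(w_0)$. For $r=K$ it indicates whether $w$ is closed. For $r\ge1$, define
$$R(w)=N(\partial w)-\theta_rN(w),$$
where $\theta_1=2$ and $\theta_r=1$ for $r\ge2$. Both $N$ and $R$ are invariant under reversal.

We claim that $\chi(w)$ determines $R(w)$ among walks of length $r$ in $X_s$. Write $\partial w=(e_1,\dots,e_r)$. By (1), there is a monic polynomial $\varphi$ of degree $K-r$ such that
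$$A_{s+1}^{K-r+1}=(-2)^{K-r+1}I+B_s^\top\varphi(Q_s)B_s.$$
Therefore
$$N(\partial w)=(-2)^{K-r+1}\,\mathbb 1[e_1=e_r]+\sum_{i\in\{r-1,r\}}\ \sum_{i'\in\{0,1\}}\varphi(Q_s)_{w_iw_{i'}}.$$
The first term is determined by $\chi(w)$, by $(C_k)$ applied to $\partial w$.

Expand each power of $Q_s$ as a sum of words in the adjacency and degree matrices. Each word counts walks of some length $a\le K-r$ from $w_i$ to $w_{i'}$, weighted by degrees along the walk. The terms with $a+|i-i'|=K$ sum to exactly $\theta_rN(w)$. Every other term has $a+|i-i'|\le k$.

Let $w'$ have the same length and color as $w$, and take $p,p',P$ from Lemma 15. Walks of length $a$ starting at $P_i$ project bijectively onto those starting at $pP_i$, and onto those starting at $p'P_i$. Both projections preserve degrees. If $a+|i-i'|\le k$, such a walk ends within distance $k$ of $P_{i'}$. By Lemma 2(a), its image under $p$ ends at $pP_{i'}$ exactly when its image under $p'$ ends at $p'P_{i'}$. So $R(w)=R(p'P)=R(w')$, which proves the claim.

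For $r=1$, the claim is the hypothesis of Lemma 11 with $K$ in place of $k$. Thus color determines $N$ on walks of length zero at every level. The identity $\theta_rN(w)=N(\partial w)-R(w)$ extends this to lengths $r=1,\dots,K$ by induction. The case $r=K$, together with $(C_k)$, gives $(C_K)$. ∎

### A.7 Proofs of Theorem 3 and its corollaries

We use a standard observation. Suppose connected graphs $G,H$ have coverings $p,p'$ from a common graph, and the initial labels of $pz$ and $p'z$ agree for all $z$. By induction on rounds, their stable colors agree as well.

Let $a_{ij}$ be the number of neighbors of color $j$ that a node of color $i$ has. In either graph, the class sizes satisfy $n_ia_{ij}=n_ja_{ji}$. By connectivity, each color therefore occupies the same fraction of both graphs. This has two consequences:

- If the orders are equal, color refinement does not distinguish the graphs.
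- The average degrees are equal, so $|V(L(G))|/|V(L(H))|=|V(G)|/|V(H)|$.

**Proof of Theorem 3.** Assume (3). By Theorem 4, $L^{(t)}(G)\equiv_\ell L^{(t)}(H)$ for every $t$. By the observation, these graphs have equal orders. By Lemma 2(a), $\ell$-matched coverings give $pz$ and $p'z$ the same counts $W_1,\dots,W_\ell$. The observation now gives (1). Clearly (1) implies (2).

Assume (2). If one graph is a cycle, its iterates have constant order. The iterates of an admissible non-cycle have order tending to infinity. So the other graph is a cycle of the same length, and (3) holds.

Otherwise, Sections A.4 to A.6 apply. Statement $(C_3)$ and Lemma 16 give $(C_\ell)$. By (E3), there are equally colored nodes in the two components of $X_{s_0}$. Applying Lemma 15 to them gives
$$L^{(s_0)}(G)\equiv_\ell L^{(s_0)}(H).$$
Theorem 4 gives the same equivalence at every lower level, including $G\equiv_\ell H$, and at every higher level. By the observation, the ratio of orders is the same at all levels. By (2), it equals one. ∎

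**Proof of Corollary 6.** Suppose $\mathrm{WL}_{2r+1}$ fails at infinitely many depths. By Theorem 3, $G\equiv_{2r+1}H$ and the orders are equal. Apply Lemma 2(c) at a lift of a center of $G$. It shows that $G$ is isomorphic to an induced subgraph of $H$, so $G\cong H$, a contradiction.

For sharpness, take $4r+2$ paths of length $r$ that share one endpoint and are otherwise disjoint. Join their free ends by one cycle of length $4r+2$ to form $G$, and by two cycles of length $2r+1$ to form $H$. Both graphs have radius $r$ and the same order. The shared endpoint is the only node of degree greater than three, and deleting it disconnects only $H$. Hence $G\ncong H$.

The partitions by distance from this node are equitable with the same parameters, so the graphs have the same universal cover. Both have girth $2r+1$, so neither contains a lasso with $c\le2r$. Thus $G\equiv_{2r}H$, and Theorem 3 applies. ∎

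**Proof of Corollary 7.** The induced radius-$r$ ball around a node determines $W_1,\dots,W_{2r+1}$ at that node, which gives one direction.

Conversely, suppose $\mathrm{WL}_{2r+1}$ fails at infinitely many depths. By Theorems 3 and 4, the iterates have equal orders and are $(2r+1)$-lasso equivalent at every depth. By Lemma 2(c) and the observation, color refinement with ball types fails at every depth. ∎

**Proof of Corollary 8.** Connected strongly regular graphs have diameter at most two, so Corollary 6 gives the first statement.

For the second, take the point graphs of the generalized quadrangles $W(3)$ and $Q(4,3)$. These quadrangles are non-isomorphic (Payne and Thas, 1984, §3.2). Their lines are the maximal cliques of the point graphs, so the graphs are non-isomorphic too. Both graphs are strongly regular with parameters $(40,12,2,4)$, and every neighborhood consists of four disjoint triangles.

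Let $T$ be the infinite connected graph whose blocks are copies of $K_4$, with four blocks at every node. Extending a map one block at a time gives a covering from $T$ onto either graph that is an isomorphism on closed neighborhoods. Under both coverings, a reduced walk of length three has a closed image exactly when it is closed in $T$. So the coverings are 3-matched, and Theorem 3 applies. ∎

**Proof of Corollary 9.** The graphs $G^+$ and $H^+$ are admissible and have radius one. Any two nodes adjacent to all other nodes are exchanged by an automorphism, so $G^+\cong H^+$ exactly when $G\cong H$. Apply Corollary 6 with $r=1$, and let $t_n$ be the largest threshold over the finitely many non-isomorphic pairs of $n$-node graphs. ∎
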